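# HOW MANY LIMITS ARE NEEDED TO SOLVE A LIMITING AVERAGE COST CONTROL PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_{t+1}=G_n(x_t,a_t)+\xi_t$ be control systems on $\mathbb R^d$ whose drifts converge pointwise to $G_\infty$, under the continuity, growth and ergodicity hypotheses of Hilgert and Hernández-Lerma. Contrary to a statement of these authors, the optimal average costs need not converge to that of the limiting system. We determine how many successive limits are needed, in the worst case, to recover this cost by *any* procedure that examines finitely many $G_n$ at a time, and how many are needed to obtain nearly optimal stationary policies. For finite, countable compact and general compact action sets, both answers are $1,2,2$ if the noise density satisfies an explicit domination condition. If it does not, they are $2,2,3$ for the cost and $2,3,\infty$ for the policies. The standard Gaussian density satisfies the condition exactly when $d=1$.

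## 1. Introduction

Consider the $\mathbb R^d$-valued control systems

$$x_{t+1}=G_n(x_t,a_t)+\xi_t\qquad(t\in\mathbb N:=\{0,1,\dots\}),\tag{1}$$

where the $\xi_t$ are i.i.d. with density $\gamma$, and $G_n\to G_\infty$ pointwise. Write $\varrho(G)$ for the optimal *expected average cost* (EAC) when the drift is $G$. Under the hypotheses recalled in §3, Hilgert and Hernández-Lerma [9, Theorem 4(b)] assert that

$$\varrho(G_\infty)=\lim_{n\to\infty}\varrho(G_n).\tag{2}$$

This can fail. Take $d=1$, standard Gaussian noise, actions in $[0,1]$, the cost $x^2$, and $G_n(x,a)=(1-2a^{n+1})^2\to1$. The hypotheses hold by Lemma 15 below, yet $\varrho(G_n)=1$ and $\varrho(G_\infty)=2$.

Failures of this kind are known. Kara and Yüksel [11, Example 4.1] show that convergence of the transition laws in total variation, at each state-action pair, does not force convergence of optimal discounted costs. For bounded costs and uniformly ergodic models, Kara, Raginsky and Yüksel [10, Theorem 3.5] obtain convergence of optimal average costs when the transition laws converge along every convergent sequence of actions. These results concern one procedure, which is to solve the $n$th model and let $n\to\infty$.

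The sequence $\{G_n\}$ determines the limiting problem, however, so one might hope to repair (2) by smoothing, discretizing, truncating or combining the models. We determine exactly how far such repairs can go. Under the hypotheses of [9], *three* successive limits always recover $\varrho(G_\infty)$. There are systems, with planar Gaussian noise and actions in $[0,1]$, for which no procedure does so with two limits, even up to a prescribed factor. For the same systems, no number of limits yields nearly optimal policies. Theorem 6 gives the exact worst-case numbers for every continuous, bounded, positive noise density and for each of three sizes of action set. We also characterize the densities for which (2) holds under convergence that is uniform in the action (Corollary 9).

Counting successive limits is the idea behind the Solvability Complexity Index of Hansen [7] and Ben-Artzi et al. [2]. Its connection with Baire classes was used for lower bounds by Colbrook [4]. For Gaussian noise, the role of the dimension reflects the classical fact that a multivariate Laplace transform need not be continuous on its domain of finiteness (see [1]). We know of no earlier classification of this type for limiting control problems.

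The models are described in §2. The hypotheses and results are in §3, and the proofs are in §4.

## 2. The control models

The state space is $\mathbf X=\mathbb R^d$ and the action space $\mathbf A$ is a Borel space. The actions available at $x$ form a nonempty set $A(x)$, and $\mathbf K=\{(x,a)\mid a\in A(x)\}$ is Borel. The one-stage cost is a Borel function $c$ on $\mathbf K$. We denote by $\Pi$ the randomized history-dependent policies, and by $\mathbf F$ the stationary policies, that is, the Borel maps $f$ with $f(x)\in A(x)$.

Put $\gamma_z(y):=\gamma(y-z)$. A drift $G:\mathbf K\to\mathbf X$ defines the transition law
$$Q_G(dy\,|\,x,a)=\gamma_{G(x,a)}(y)\,dy$$
and the EAC
$$J(\pi,x,G):=\limsup_{t\to\infty}\frac1t\sum_{i=0}^{t-1}E_x^{\pi}c(x_i,a_i).$$
Under the assumptions below, neither $\varrho(G):=\inf_{\pi}J(\pi,x,G)$ nor $J(f,G):=J(f,x,G)$, for $f\in\mathbf F$, depends on $x$ (Lemma 12).

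## 3. Main results

We call $\mathcal D=(\mathbf K,\gamma,c,w,\nu,\beta,\delta)$ the *data*. They are always required to satisfy the following conditions.

**ASSUMPTION 1.** (a) The density $\gamma$ is continuous, bounded and positive.

(b) Each $A(x)$ is compact, and $c(x,\cdot)$ is lower semicontinuous (l.s.c.).

(c) The function $w\ge1$ is Borel, and $0\le c(x,a)\le\bar c_1w(x)$ for a constant $\bar c_1$.

(d) $\nu$ is a probability measure with $\nu(w):=\int w\,d\nu<\infty$, and $\beta\in(0,1)$, $\delta>0$.

Let $\mathcal G$ be the set of drifts satisfying the next assumption.

**ASSUMPTION 2.** $G$ is continuous, and for each $f\in\mathbf F$ there is a Borel function $0\le l_f\le1$ such that $\nu(l_f)\ge\delta$ and, for all $x$,
$$Q_G(\cdot\,|\,x,f(x))\ge l_f(x)\nu(\cdot),\qquad \int w(y)\,Q_G(dy\,|\,x,f(x))\le\beta w(x)+l_f(x)\nu(w).$$

A sequence $\{G_n\}\subset\mathcal G$ is *admissible* if it converges pointwise to a continuous function $G_\infty$. These are Assumptions 1–3 of [9], with $\mathbf X=\mathbb R^d$. They imply $G_\infty\in\mathcal G$: take the upper limit of the functions $l_f$ and use the lemmas of Scheffé and Fatou, as in [9, Lemma 11(a)].

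The following condition, Assumption 7 of [9], is imposed only where mentioned.

**ASSUMPTION 3.** $c^2(x,a)\le\bar c_2w(x)$ for a constant $\bar c_2$.

Fix the data. A *rule* is a map, defined on the admissible sequences, that depends only on $G_0,\dots,G_N$ for some $N$. It may use these functions and the data in any way. Neither measurability nor computability is required.

**DEFINITION 4.** A *cost scheme of height* $q\ge1$ is a family of real-valued rules $\Phi_{n_q,\dots,n_1}$ such that, for every admissible sequence, all the following limits exist and
$$\lim_{n_q\to\infty}\cdots\lim_{n_1\to\infty}\Phi_{n_q,\dots,n_1}=\varrho(G_\infty).$$
A *policy scheme of height* $q$ is a family of $\mathbf F$-valued rules $f_{n_q,\dots,n_1}$ such that, for every admissible sequence,
$$\limsup_{n_q\to\infty}\cdots\limsup_{n_1\to\infty}J(f_{n_q,\dots,n_1},G_\infty)=\varrho(G_\infty).$$
The least possible heights are denoted by $q_c(\mathcal D)$ and $q_p(\mathcal D)$, with the value $\infty$ if no scheme exists.

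A dummy index raises the height of a scheme by one. Formula (2) would imply $q_c=1$.

**DEFINITION 5.** The density $\gamma$ is *finitely dominated* if every nonempty compact set $Z\subset\mathbb R^d$ has a finite subset $Z_0$ such that, for some constant $K$,
$$\sup_{z\in Z}\gamma(y-z)\le K\max_{z\in Z_0}\gamma(y-z)\qquad\forall y\in\mathbb R^d.\tag{3}$$
The data are *regular* if $\gamma$ is finitely dominated or Assumption 3 holds. We call $\gamma$ *radial* if $\gamma(y)=g(|y|)$ with $g$ nonincreasing.

**THEOREM 6.** (a) *The pair $(q_c,q_p)$ satisfies the following coordinatewise upper bounds.*

| | all $A(x)$ finite | all $A(x)$ countable | general $A(x)$ |
|---|:-:|:-:|:-:|
| regular data | $(1,1)$ | $(2,2)$ | $(2,2)$ |
| arbitrary data | $(2,2)$ | $(2,3)$ | $(3,\infty)$ |

(b) *For every density $\gamma$ as in Assumption 1(a), each entry of the first row is attained by data with that density and a bounded continuous cost.*

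(c) *For every such density that is not finitely dominated, each entry of the second row is attained by data with that density and a continuous cost.*

The obstruction in the last entry persists when large errors are tolerated.

**THEOREM 7.** *Suppose that $\gamma$ is not finitely dominated, and let $\mathbf A$ be an uncountable compact metric space. Assume that $\gamma$ is radial or that $\mathbf A$ is totally disconnected. For each $L>1$ there are data, with $A(x)\equiv\mathbf A$ and a $C^\infty$ cost depending only on the state, for which the following hold.*

(a) *For any real-valued rules $\Phi_{k,n}$, there is an admissible sequence with $\varrho(G_\infty)>0$ for which $\lim_k\lim_n\Phi_{k,n}$ either does not exist or lies outside the interval*
$$\big(L^{-1/2}\varrho(G_\infty),\ L^{1/2}\varrho(G_\infty)\big).$$

(b) *For any $x\in\mathbf X$ and any countable family of $\Pi$-valued rules, there is a uniformly convergent admissible sequence for which every policy $\pi$ produced by these rules satisfies*
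$$J(\pi,x,G_\infty)\ge L\varrho(G_\infty)>0.$$

Part (b) includes adaptive policies, which may learn about $G_\infty$ from the observed states.

**PROPOSITION 8.** *A radial density is finitely dominated if and only if $d=1$ or $\sup_{r\ge0}g(r)/g(r+1)<\infty$.*

Thus densities proportional to $e^{-|y|}$ or $(1+|y|)^{-d-1}$ are finitely dominated in every dimension. The standard Gaussian density is finitely dominated only for $d=1$, and for $d\ge2$ Theorem 7 applies to it with $\mathbf A=[0,1]$.

**COROLLARY 9.** *Fix $\gamma$ and a compact metric space $\mathbf A$, and consider all data with this density and $A(x)\equiv\mathbf A$.*

(a) *Formula (2) holds for all these data and all admissible sequences if and only if $\mathbf A$ is finite and $\gamma$ is finitely dominated.*

(b) *If the sequences are also required to converge uniformly in $a$ for each $x$, then (2) always holds if and only if $\gamma$ is finitely dominated.*

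**REMARK 10.** Both halves of the proof of (2) in [9] break down. The example in §1 contradicts inequality (39) there, whose proof interchanges a minimum and a lower limit. The constant drifts in the proof of Corollary 9 contradict inequality (38), for which Fatou's Lemma has the wrong direction. Theorem 6(b) shows that the limit formula in [9, Corollary 8] also fails. None of this contradicts the existence of optimal policies asserted in [9].

## 4. Proofs

Lemmas 11–14 serve the upper bounds, and Lemmas 15–18 the lower bounds. Write
$$Su(z):=\int u\gamma_z\,dy,\qquad \|u\|_w:=\sup|u|/w,\qquad b:=\nu(w)/(1-\beta).$$
By Fatou's Lemma, $Su$ is l.s.c. for every Borel $u\ge0$. We use two standard facts.

**(S)** If the sets $B(x)$ are nonempty and compact and have a Borel graph, then any real Borel function on that graph that is l.s.c. in $a$ is minimized over $B(x)$, for all $x$, by a Borel selector [3, Corollary 1].

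**(M)** The minima of an increasing sequence of l.s.c. functions on a compact set converge to the minimum of the limit.

A selector can be changed at one point. Hence, for $G\in\mathcal G$, $(x,a)\in\mathbf K$ and $\pi\in\Pi$,
$$Sw(G(x,a))\le\beta w(x)+\nu(w),\qquad E_x^\pi w(x_t)\le\beta^tw(x)+b.\tag{4}$$

**LEMMA 11.** *Let $z_n\to z$. Then $\int\omega|\gamma_{z_n}-\gamma_z|\,dy\to0$ for $\omega=1$. If $\gamma$ is finitely dominated, the same holds for every Borel $\omega\ge0$ such that $S\omega$ is finite at $z$ and at each $z_n$.*

*Proof.* The first assertion is Scheffé's Lemma. For the second, apply (3) to $Z=\{z,z_0,z_1,\dots\}$ and use dominated convergence. ∎

A *restriction* $B$ is a family of nonempty compact sets $B(x)\subset A(x)$ with Borel graph. Let $\mathbf F_B$ be its set of Borel selectors. For $m=1,2,\dots,\infty$, let $J^m$ be the EAC for the cost $c\wedge m$. Given $G\in\mathcal G$ and $\alpha\in(0,1)$, define
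$$v_0=0,\qquad v_{N+1}(x)=\min_{a\in B(x)}\big[c(x,a)\wedge m+\alpha Sv_N(G(x,a))\big].\tag{5}$$
The next lemma uses the contraction property of $Q_G-l_f\nu$ that underlies [6].

**LEMMA 12.** *The infimum of $J^m(\pi,x,G)$ over the policies with actions in $B$ is a constant $\varrho_B^m(G)$, and it equals the infimum over $\mathbf F_B$. For a constant $C$ depending only on the data, $v_N\le Cw/(1-\alpha)$ and*
$$|\varrho_B^m(G)-(1-\alpha)\nu(v_N)|\le C(1-\alpha+\alpha^N).\tag{6}$$

*Proof.* By (S) and dynamic programming (see [8]), $v_N$ is the optimal $N$-stage discounted cost. By (4), the $v_N$ increase to a function $V$ with
$$0\le V-v_N\le\bar c_1(1+b)\alpha^Nw/(1-\alpha).\tag{7}$$
By (M), $V$ is a fixed point of (5). Put $\lambda=(1-\alpha)\nu(V)$ and $u=V-\nu(V)$. Then $0\le\lambda\le\bar c_1(1+b)\nu(w)$, $\|u\|_w<\infty$, and
$$\lambda+u(x)\le c(x,a)\wedge m+\alpha Su(G(x,a))\qquad(a\in B(x)),\tag{8}$$
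with equality at $a=f(x)$ for some $f\in\mathbf F_B$.

As $\nu(u)=0$, the number $Su(G(x,f(x)))$ is the integral of $u$ against the nonnegative measure $Q_G(\cdot\,|\,x,f(x))-l_f(x)\nu$. Its absolute value is therefore at most $\beta\|u\|_ww(x)$. The equality in (8) now gives $\|u\|_w\le(\bar c_1+\lambda)/(1-\beta)\le C_1$, where $C_1$ depends only on the data.

Evaluate (8) at $(x_t,a_t)$, take expectations, and average over $t$. By (4),
$$J^m(\pi,x,G)\ge\lambda-(1-\alpha)C_1b,\qquad J^m(f,x,G)\le\lambda+(1-\alpha)C_1b$$
for all $x$ and all $\pi$ with actions in $B$. Since $\alpha$ is arbitrary, the first assertion follows. The estimates then follow from (7). ∎

Taking $B(x)=\{f(x)\}$ covers $J^m(f,G)$. By (6) and dominated convergence we have the following principle.

**(P)** To show that the difference of two sequences of quantities $\varrho^m_B(G)$ tends to zero, it suffices to show that the difference of the corresponding functions $v_N$ tends to zero pointwise, for each fixed $\alpha$ and $N$.

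**LEMMA 13.** *Let $\{G_n\}$ be admissible, with $G_n(x,\cdot)\to G_\infty(x,\cdot)$ uniformly on $B(x)$ for each $x$. If $m<\infty$ or the data are regular, then*
$$\sup_{f\in\mathbf F_B}|J^m(f,G_n)-J^m(f,G_\infty)|\to0.$$
*In particular, $\varrho_B^m(G_n)\to\varrho_B^m(G_\infty)$.*

*Proof.* Put $\omega=1$ if $m<\infty$, and $\omega=w$ if $m=\infty$ and $\gamma$ is finitely dominated. Take arbitrary $f_n\in\mathbf F_B$. Let $v_N^n$ and $\tilde v_N^n$ be the iterates (5) for the single policy $f_n$ and the drifts $G_n$ and $G_\infty$, respectively. They are bounded by $K\omega$, with $K$ independent of $n$ and $N$.

Suppose that $v_N^n-\tilde v_N^n\to0$ pointwise, and fix $x$. Every subsequence has a further subsequence along which $f_n(x)\to a\in B(x)$. Along it, both $z_n=G_n(x,f_n(x))$ and $\tilde z_n=G_\infty(x,f_n(x))$ tend to $z=G_\infty(x,a)$. Moreover,
$$|v_{N+1}^n(x)-\tilde v_{N+1}^n(x)|\le S|v_N^n-\tilde v_N^n|(z)+K\int\omega\big(|\gamma_{z_n}-\gamma_z|+|\gamma_{\tilde z_n}-\gamma_z|\big)dy.$$
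The right side tends to zero by (4), dominated convergence and Lemma 11. Induction on $N$ and (P) give the result.

Under Assumption 3 we have $c-c\wedge m\le\bar c_2w/m$, so that
$$0\le J(f,G)-J^m(f,G)\le\bar c_2b/m\qquad\forall f\in\mathbf F,\ G\in\mathcal G.\tag{9}$$
This reduces the remaining case to finite $m$. ∎

Finite-action approximation is well studied under continuity hypotheses (see, for instance, [13]). We need a version that allows l.s.c. costs and uses the same finite sets for every drift.

**LEMMA 14.** *There are restrictions $A_1\subset A_2\subset\cdots$, with all $A_k(x)$ finite, having the following properties for every $G\in\mathcal G$. Write $A_\infty:=A$ and $\varrho_k^m:=\varrho^m_{A_k}$.*

(a) *For $k\le\infty$, $\varrho_k^m(G)\uparrow\varrho_k^\infty(G)$ as $m\to\infty$.*

(b) *If all the sets of a restriction $B$ are finite, then $\sup_{f\in\mathbf F_B}[J(f,G)-J^m(f,G)]\to0$ as $m\to\infty$.*

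(c) *If $m<\infty$, or the data are regular, or all $A(x)$ are countable, then $\varrho_k^m(G)\downarrow\varrho_\infty^m(G)$ as $k\to\infty$.*

*Proof.* Part (a) holds for every restriction, by (M), monotone convergence, induction in (5), and (P).

For (b), take arbitrary $f_m\in\mathbf F_B$. Let $\Delta_N^m\ge0$ be the difference of the iterates for $f_m$ with costs $c$ and $c\wedge m$. Then
$$\Delta_{N+1}^m(x)\le\max_{a\in B(x)}\big[(c(x,a)-m)^++S\Delta_N^m(G(x,a))\big].$$
Since $B(x)$ is finite, induction and dominated convergence give $\Delta_N^m\to0$ pointwise. Apply (P).

To construct the $A_k$, let $\{\bar a_i\}$ be dense in $\mathbf A$. For each $i$ and each integer $r\ge1$, use (S) to select a minimizer over $A(x)$ of
$$c(x,\cdot)+r\operatorname{dist}(\cdot,\bar a_i).$$
If all $A(x)$ are countable, add countably many selectors whose graphs cover $\mathbf K$. They exist by the Lusin–Novikov theorem, which says that a Borel set with countable sections is a countable union of Borel graphs [12, Theorem 18.10]. List all these selectors as $\sigma_1,\sigma_2,\dots$, and put $A_k(x)=\{\sigma_1(x),\dots,\sigma_k(x)\}$.

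Given $(x,a)\in\mathbf K$ and $r$, choose $i$ with $\operatorname{dist}(a,\bar a_i)\le r^{-2}$. The corresponding minimizer $a^r$ satisfies
$$c(x,a^r)+r\operatorname{dist}(a^r,\bar a_i)\le c(x,a)+1/r.$$
Consequently,
$$a^r\to a,\qquad \limsup_rc(x,a^r)\le c(x,a).\tag{10}$$

Let $v_N^k$ be the iterates for $A_k$, and suppose that $v_N^k\downarrow v_N^\infty$. By dominated convergence,
$$\lim_kv_{N+1}^k(x)=\inf_j\big[c(x,\sigma_j(x))\wedge m+\alpha Sv_N^\infty(G(x,\sigma_j(x)))\big].$$
In the countable case this is $v_{N+1}^\infty(x)$. If $m<\infty$ or $\gamma$ is finitely dominated, then $Sv_N^\infty(G(x,\cdot))$ is continuous by Lemma 11, and (10) gives the same conclusion. Thus (c) follows from (P). The case of Assumption 3 follows from (9). ∎

The lower bounds will use drifts that do not depend on the state.

**LEMMA 15.** *Let $A(x)\equiv\mathbf A$ and $Z\subset\mathbb R^d$ be compact. Let $c(x,a)=c'(x)+c''(a)$, where $c',c''\ge0$ are continuous and $F:=Sc'$ is bounded on $Z$. Then $w,\nu,\beta,\delta$ can be chosen so that Assumption 1 holds and every continuous $H:\mathbf A\to Z$, regarded as a drift, belongs to $\mathcal G$. With $\Lambda_H:=F\circ H+c''$, we have*
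$$J(\pi,x,H)=\limsup_{t\to\infty}\frac1t\sum_{i<t}E_x^\pi\Lambda_H(a_i),\qquad\varrho(H)=\min_{\mathbf A}\Lambda_H,\tag{11}$$
$$J(f,H)-\varrho(H)\ge\delta\int[\Lambda_H(f(y))-\varrho(H)]\,\nu(dy)\qquad(f\in\mathbf F).\tag{12}$$

*Proof.* The function $\underline\gamma=\min_{z\in Z}\gamma_z$ is continuous and positive. Set
$$\delta=\int\underline\gamma\,dy,\quad\nu(dy)=\delta^{-1}\underline\gamma(y)\,dy,\quad l_f=\delta,\quad\beta=1-\delta/2,\quad w=M+c',$$
where $M=1+2\delta^{-1}\sup_ZF$. For $z\in Z$ we have $\gamma_z\,dy\ge\delta\nu$, whence $\nu(w)<\infty$, and
$$Sw(z)\le M(1+\delta/2)=\beta M+\delta M\le\beta w(x)+\delta\nu(w).$$
This verifies the assumptions. The identity $E^\pi_xc'(x_{i+1})=E^\pi_xF(H(a_i))$ gives (11). Since the law of $x_i$ dominates $\delta\nu$ for $i\ge1$, (12) follows. ∎

Let $\Theta:=\{0\}\cup\{2^{-j}\mid j\in\mathbb N\}$.

**LEMMA 16.** *Let $L>1$.*

(a) *If $\gamma$ is not finitely dominated, there are a continuous map $\zeta:\Theta\to\mathbb R^d$ and a $C^\infty$ function $c'\ge0$ such that $F=Sc'$ satisfies*
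$$0<F(\zeta(0))\le1,\qquad L\le F(\zeta(s))\le L+2\quad(s\ne0).\tag{13}$$

(b) *If $d\ge2$ and $\gamma$ is radial with $\sup_rg(r)/g(r+1)=\infty$, the same conclusion holds with $[0,1]$ in place of $\Theta$.*

*Proof.* (a) Let $Z$ be a compact set for which (3) fails for all $Z_0$ and $K$. Call $Y\subset Z$ *dominated* if $\sup_{z\in Y}\gamma_z\le K\max_{z\in Z_0}\gamma_z$ for some $K$ and some finite $Z_0\subset Z$. Finite unions of dominated sets are dominated. By compactness, some $z_\infty\in Z$ has no dominated neighborhood in $Z$.

Put $\varepsilon_j=2^{-j-1}$. We construct points $z_j\to z_\infty$ and smooth functions $u_j\ge0$, with compact support in $\{|y|>j\}$, such that
$$Su_j(z_j)=L,\qquad Su_j(z_i)<\varepsilon_j\quad(i\in\mathbb N\cup\{\infty\},\ i\ne j).\tag{14}$$
At step $j$, the functions $Su_i$ with $i<j$ are continuous. Choose a neighborhood $Y$ of $z_\infty$ in $Z$, of diameter at most $2^{-j}$, on which $Su_i<\varepsilon_i$ for all $i<j$. The ratio
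$$\gamma_z(y)\big/\max\{\gamma_{z_i}(y)\mid i<j\text{ or }i=\infty\}$$
is unbounded over $z\in Y$, $y\in\mathbb R^d$, but is bounded when $|y|\le j$. Hence, for some $z_j\in Y$, it exceeds $L/\varepsilon_j$ on a ball contained in $\{|y|>j\}$. Take $u_j$ supported in this ball and normalized by $Su_j(z_j)=L$. This achieves (14).

The sum $c'=\sum_j u_j$ is locally finite. Set $\zeta(2^{-j})=z_j$ and $\zeta(0)=z_\infty$. Then (14) gives (13).

(b) Let $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. We claim that every continuous $2\pi$-periodic $\varphi\ge0$ can be uniformly approximated by functions $Su\circ e$, where $u\ge0$ is smooth, has compact support, and vanishes on any prescribed ball.

For $R\ge1$, the distance
$$D_R(\theta):=|Re(\theta)-e(0)|=(R^2+1-2R\cos\theta)^{1/2}$$
increases with $|\theta|\le\pi$. Let $\kappa_R$ be the probability density on $[-\pi,\pi]$ proportional to $g\circ D_R$. For $0<\eta<1$,
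$$D_R(2\eta)-D_R(\eta)=\frac{2R(\cos\eta-\cos2\eta)}{D_R(2\eta)+D_R(\eta)}\ge\frac{\cos\eta-\cos2\eta}{2}=:\eta'>0.$$
Therefore
$$\int_{2\eta\le|\theta|\le\pi}\kappa_R\,d\theta\le\frac\pi\eta\cdot\frac{g(D_R(\eta)+\eta')}{g(D_R(\eta))}.\tag{15}$$
The continuous function $g(r)/g(r+\eta')$ is unbounded, since otherwise $g(r)/g(r+1)$ would be bounded. As $D_R(\eta)$ takes all large values, the right side of (15) tends to zero along some sequence $R\to\infty$. Since $\eta$ is arbitrary, there are arbitrarily large $R$ for which the periodic convolution $\kappa_R*\varphi$ is uniformly as close to $\varphi$ as we wish.

Now $\kappa_R*\varphi(\theta)=\int\gamma(y-e(\theta))\,\mu(dy)$ for a finite nonnegative measure $\mu$ on the circle $\{Re(\theta')\}$. Mollifying $\mu$ proves the claim.

The function equal to $0$ on $2\pi\mathbb Z$ and to $L+1$ elsewhere is a sum $\sum_{j\ge0}\varphi_j$ of continuous periodic nonnegative functions. By the claim, choose $u_j$ vanishing on $\{|y|\le j\}$ with $|Su_j\circ e-\varphi_j|\le2^{-j-1}$. Then $c'=\sum_j u_j$ and $\zeta=e|_{[0,1]}$ satisfy (13). ∎

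The next argument is the waiting strategy familiar from identification in the limit [5].

**LEMMA 17.** *In the setting of Lemma 15, let $H_j\to H_\infty$ pointwise, all these maps being continuous from $\mathbf A$ to $Z$. Let $\varepsilon>0$.*

(a) *If $|\varrho(H_j)-\varrho(H_\infty)|\ge\varepsilon$ for all $j\ge1$, then $q_c\ge2$.*

(b) *Suppose that, for each $j\ge1$, there is a Borel set $U_j\subset\mathbf A$ such that $\Lambda_{H_j}\ge\varrho(H_j)+\varepsilon$ off $U_j$ and $\Lambda_{H_\infty}\ge\varrho(H_\infty)+\varepsilon$ on $U_j$. Then $q_p\ge2$.*

*Proof.* Suppose that there is a scheme of height one. We build a sequence of drifts in blocks. At step $j$, extend the finitely many terms already fixed by $H_j,H_j,\dots$. The scheme is correct on this sequence. Hence there is $n_j\ge j$ such that $|\Phi_{n_j}-\varrho(H_j)|<\varepsilon/2$ in case (a), and, by (12), such that $\nu\{f_{n_j}\in U_j\}\ge1/2$ in case (b). Fix enough of the new terms, and at least one, to determine this output.

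The resulting sequence is admissible with limit $H_\infty$. For every $j$, we have $|\Phi_{n_j}-\varrho(H_\infty)|\ge\varepsilon/2$ in case (a), and $J(f_{n_j},H_\infty)-\varrho(H_\infty)\ge\delta\varepsilon/2$ in case (b). This is a contradiction. ∎

**LEMMA 18.** *Let $\mathbf A$ be an uncountable compact metric space. There are continuous functions $h_E:\mathbf A\to[0,1]$, indexed by $E\subset\mathbb N$, with the following properties.*

(i) *$\min h_E=2^{-|E|}$, where $2^{-\infty}=0$.*

(ii) *If $1_{E_n}\to1_E$ pointwise, then $h_{E_n}\to h_E$ pointwise. The convergence is uniform for $E_n=E\cap[0,n]$.*

(iii) *The zero sets of the $h_E$ are pairwise disjoint.*

(iv) *If $\mathbf A$ is totally disconnected, all values lie in $\Theta$.*

*Proof.* Let $P\subset\mathbf A$ be nonempty and perfect, and put $V_\emptyset=\mathbf A$ and $\max\emptyset=-1$. Suppose that $I\subset\mathbb N$ is finite and that $V_I$ is an open set meeting $P$. Choose pairwise disjoint open sets $U_{I\cup\{i\}}\subset V_I$, $i>\max I$, each meeting $P$. For each such $I'=I\cup\{i\}$, choose an open set $V_{I'}$ meeting $P$ and a continuous function $\psi_{I'}$ with
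$$1_{V_{I'}}\le\psi_{I'}\le1_{U_{I'}}.$$
If $\mathbf A$ is totally disconnected, take $V_{I'}$ clopen and $\psi_{I'}=1_{V_{I'}}$.

Let $E|j$ consist of the $j$ smallest elements of $E$, and set
$$h_E=1-\sum_{j=1}^{|E|}2^{-j}\psi_{E|j}.$$
We have $h_E\ge2^{-|E|}$ everywhere and $h_E\le2^{-j}$ on $V_{E|j}$, which gives (i). The sets $V_{E|j}$ are nested, which gives (iv). Zeros occur only for infinite $E$, and they lie in $\bigcap_jU_{E|j}$. This gives (iii).

For (ii), note that $E_n|j=E|j$ eventually, for each finite $j\le|E|$. If $E$ is infinite, the convergence is therefore uniform. If $E$ is finite, then for large $n$ either $E_n=E$, or the first $|E|+1$ elements of $E_n$ form a set $E\cup\{i_n\}$, with $i_n\to\infty$. A given point $a$ lies in at most one of the sets $U_{E\cup\{i\}}$, $i>\max E$. Hence $h_{E_n}(a)=h_E(a)$ eventually. For $E_n=E\cap[0,n]$ with $E$ finite, we simply have $E_n=E$ eventually. ∎

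*Proof of Proposition 8.* Suppose that $g(r)\le Kg(r+1)$ for all $r$. Then $\gamma_z\le K^{\lceil\operatorname{diam}Z\rceil}\gamma_{z'}$ for all $z,z'\in Z$, so (3) holds.

If $d=1$, take $Z_0=\{\min Z,\max Z\}$. Outside the interval spanned by these points, (3) holds with constant $1$. Inside it, (3) holds with constant $g(0)/g(\operatorname{diam}Z)$.

In the remaining case, Lemma 16(b) gives a function $Sc'\circ\zeta$ that is finite and discontinuous. By Lemma 11, $\gamma$ is not finitely dominated. ∎

*Proof of Theorem 7.* Take $\zeta$ and $c'$ from Lemma 16(a) if $\mathbf A$ is totally disconnected. Otherwise take them from Lemma 16(b), which applies by Proposition 8. Use the data of Lemma 15, with $c''=0$ and $Z$ the range of $\zeta$. The drifts $H_E:=\zeta\circ h_E$ belong to $\mathcal G$. By (11), (13) and Lemma 18(i),
$$\varrho(H_E)\ge L\ \text{ if $E$ is finite},\qquad0<\varrho(H_E)\le1\ \text{ if $E$ is infinite}.\tag{16}$$

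(a) For $\tau\in(\mathbb N\cup\{\infty\})^{\mathbb N}$, put
$$E_n(\tau)=\{i\le n\mid\tau_i>n\},\qquad E(\tau)=\{i\mid\tau_i=\infty\}.$$
By Lemma 18(ii), the sequence $G_n=H_{E_n(\tau)}$ is admissible, with limit $H_{E(\tau)}$. Write $\Phi_{k,n}(\tau)$ for the output on this sequence. For some $N=N(k,n)$, it depends only on the numbers $\tau_i\wedge(N+1)$, $i\le N$.

Suppose that (a) is false. By (16), the limit $\lim_k\lim_n\Phi_{k,n}(\tau)$ then exists for every $\tau$. It is greater than $\sqrt L$ when $E(\tau)$ is finite, and less than $\sqrt L$ when $E(\tau)$ is infinite.

We claim that, for every finite word $p$ over $\mathbb N\cup\{\infty\}$ and every $k_0$, there are a finite extension $p'$ of $p$ and integers $k\ge k_0$ and $n_0$ such that
$$\Phi_{k,n}(\tau)\ge\sqrt L\qquad\text{for all $n\ge n_0$ and all $\tau$ beginning with $p'$.}\tag{17}$$
Let $\Omega$ consist of the sequences that begin with $p$ and have only finite entries afterwards. It is a copy of the complete metric space $\mathbb N^{\mathbb N}$. Since $E(\tau)$ is finite on $\Omega$, the closed sets
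$$\{\tau\in\Omega\mid\Phi_{k,n}(\tau)\ge\sqrt L\ \ \forall n\ge n_0\},\qquad k\ge k_0,\ n_0\in\mathbb N,$$
cover $\Omega$. By Baire's Theorem, one of them contains all the elements of $\Omega$ that begin with some word $p'$, obtained by appending finite entries to $p$.

Now let $\tau$ be any sequence beginning with $p'$, and let $n\ge n_0$. Replace each entry $\tau_i$ after $p'$ by $\tau_i\wedge(N(k,n)+1)$. The new sequence lies in $\Omega$, begins with $p'$, and gives the same value of $\Phi_{k,n}$. This proves (17).

Apply the claim, append the symbol $\infty$ to $p'$, and repeat with $k_0\to\infty$. We obtain a sequence $\tau$ such that $E(\tau)$ is infinite and $\lim_n\Phi_{k,n}(\tau)\ge\sqrt L$ for infinitely many $k$. This is a contradiction.

(b) For infinite $E$, consider the uniformly convergent sequence $G_n=H_{E\cap[0,n]}$. As $E$ varies, only countably many finite initial segments occur. The given rules therefore produce only a countable set $\Pi_0$ of policies.

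For $\pi\in\Pi_0$, let $P^\pi$ be the law of the process started at $x$ with drift zero. By Lemma 18(iii), for each $\pi$ and $t$ there are at most countably many $E$ with $P^\pi\{h_E(a_t)=0\}>0$. Choose an infinite $E$ for which all these probabilities vanish.

With drift $H_E$, the law of $(x_0,a_0,\dots,x_t,a_t)$ has the density
$$\prod_{i<t}\frac{\gamma(x_{i+1}-H_E(a_i))}{\gamma(x_{i+1})}$$
with respect to its law under $P^\pi$. So $h_E(a_t)>0$ almost surely for this drift too. By (11), (13) and (16), $J(\pi,x,H_E)\ge L\ge L\varrho(H_E)>0$ for every $\pi\in\Pi_0$. ∎

*Proof of Theorem 6.* (a) By Lemma 12, we can choose $f_{k,m,n}\in\mathbf F_{A_k}$, as a function of $G_n$, such that
$$J^m(f_{k,m,n},G_n)\le\varrho_k^m(G_n)+2^{-n}.$$
Suppose that all $A_k(x)$ are finite. This covers every $k<\infty$, and also $k=\infty$ in the first column of the table. Pointwise convergence is uniform on finite sets. So, if $m<\infty$ or the data are regular, Lemma 13 gives
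$$\lim_n\varrho_k^m(G_n)=\lim_nJ^m(f_{k,m,n},G_\infty)=\varrho_k^m(G_\infty).\tag{18}$$

For regular data take $m=\infty$. Then (18) with $k=\infty$ gives the entry $(1,1)$. Letting $k\to\infty$ and using Lemma 14(c) gives the entries $(2,2)$.

For arbitrary data, (18) and Lemma 14(a),(b) give
$$\lim_m\lim_n\varrho_k^m(G_n)=\lim_m\limsup_nJ(f_{k,m,n},G_\infty)=\varrho_k^\infty(G_\infty).$$
Taking $k=\infty$ settles finite action sets. Letting $k\to\infty$ gives $q_p\le3$ for countable action sets. In all cases, (18) and Lemma 14(c),(a) give
$$\varrho(G_\infty)=\lim_{m\to\infty}\lim_{k\to\infty}\lim_{n\to\infty}\varrho_k^m(G_n),$$
so $q_c\le3$.

It remains to prove that $q_c\le2$ for countable action sets. We merge two limits by a device modelled on Hahn's insertion theorem for semicontinuous functions. Put
$$\Psi_k(G):=\sup_{j\ge1}\min\{\varrho_j^k(G),\ \varrho_k^j(G)+1/k\}.$$
As $j\to\infty$, the first term decreases to $\varrho_\infty^k(G)$, and the second increases to the strictly larger number $\varrho_k^\infty(G)+1/k$. Thus, at some $j_0$, the first term is strictly smaller than the second. It follows that the supremum is a maximum over $j\le j_0$, and that
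$$\varrho_\infty^k(G)\le\Psi_k(G)\le\varrho_k^\infty(G)+1/k.\tag{19}$$
By (18), an index $j_0$ that works for $G_\infty$ also works for $G_n$ when $n$ is large. Hence $\Psi_k(G_n)\to\Psi_k(G_\infty)$. By Lemma 14(a),(c), both bounds in (19) tend to $\varrho(G)$. Therefore $\varrho(G_\infty)=\lim_k\lim_n\Psi_k(G_n)$.

(b) Heights are at least one, so the first entry is attained by the data of Lemma 15 with a finite $\mathbf A$ and $c=0$.

Let $\mathbf A$ be any infinite compact metric space. Choose disjoint nonempty open sets $U_0,U_1,\dots$ and continuous functions $0\le\psi_j\le1_{U_j}$ with maximum $1$. For $c'(y)=|y|\wedge1$ we have $F(0)<1=\lim_{|z|\to\infty}F(z)$. Choose $z$ with $2\varepsilon:=F(z)-F(0)>0$, let $Z$ be the segment $[0,z]$, and put
$$c''=\varepsilon(1-\psi_0),\qquad H_j=(1-\psi_j)z\quad(j\ge1),\qquad H_\infty\equiv z.$$
Then $\varrho(H_\infty)=F(z)$ and $\varrho(H_j)\le F(z)-\varepsilon$. Also, $\Lambda_{H_j}\ge F(z)$ off $U_j$, and $\Lambda_{H_\infty}=F(z)+\varepsilon$ on $U_j$. Lemma 17 and part (a) give $(q_c,q_p)=(2,2)$.

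(c) The last entry is attained by Theorem 7, with $\mathbf A$ the Cantor set, since a scheme of any height is a countable family of rules. For the other two entries, take $\zeta,c'$ from Lemma 16(a) with $L=3$. Put $Z=\zeta(\Theta)$ and $F_0=F(\zeta(0))\le1$.

*Finite action sets.* Let $\mathbf A=\{0,1\}$, $c''(a)=a$, and
$$H_j(0)=\zeta(2^{-j}),\qquad H_j(1)=\zeta(0),\qquad H_\infty\equiv\zeta(0).$$
Then $\Lambda_{H_j}(0)\ge3$, $\Lambda_{H_j}(1)=F_0+1$ and $\Lambda_{H_\infty}(a)=F_0+a$. Both parts of Lemma 17 apply, with $\varepsilon=1$ and $U_j=\{1\}$.

*Countable action sets.* Let $\mathbf A=\Theta$ and $c''(a)=1-a$. Lemma 17(a), applied to the constant drifts $\zeta(2^{-j})$, gives $q_c\ge2$. We must exclude a policy scheme $f_{k,n}$ of height two.

For an array $\chi=(\chi_{j,i})_{0\le j\le i}$ of zeros and ones, define
$$G_n(0)=\zeta(0),\qquad G_n(2^{-j})=\zeta\big(2^{-j-\sum_{i=j}^n\chi_{j,i}}\big),$$
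where an empty sum is zero. The argument of $\zeta$ is at most $2^{-j}$, so these drifts and their pointwise limit are continuous on $\Theta$. The sequence is therefore admissible. Each $f_{k,n}$ depends on finitely many entries of $\chi$.

Call row $j$ *long* if it contains infinitely many ones, and *short* otherwise. For $\Lambda=\Lambda_{G_\infty}$ we have $\Lambda(0)=F_0+1$ and
$$\Lambda(2^{-j})=F_0+1-2^{-j}\ \text{ if row $j$ is long},\qquad\Lambda(2^{-j})\ge3\ \text{ if it is short}.$$
If row $j$ is the first long row, then $\Lambda\ge\varrho(G_\infty)+2^{-j-1}$ at every action other than $2^{-j}$. By (12) and the correctness of the scheme, there are then $k\ge j$ and $n_0$ such that
$$\nu\{f_{k,n}=2^{-j}\}\ge1/2\qquad\forall n\ge n_0.\tag{20}$$

We now fix the rows in succession. Suppose that rows $0,\dots,j-1$ have been fixed and are short, and that finitely many other entries have been fixed. In the compact product space of arrays consistent with these choices, those with row $j$ long form a dense $G_\delta$ set. This set is covered by the countably many closed sets defined by (20), with $k\ge j$. By Baire's Theorem, one of these closed sets, say with $k=k_j$, has nonempty interior. Fix finitely many further entries so as to force (20) for $k=k_j$, and fill the rest of row $j$ with zeros.

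In the final array every row is short, so $\Lambda\ge\varrho(G_\infty)+1$ at every nonzero action. By (12) and (20),
$$\limsup_nJ(f_{k_j,n},G_\infty)\ge\varrho(G_\infty)+\delta/2\qquad\forall j.$$
Since $k_j\to\infty$, the scheme fails. Hence $q_p=3$. ∎

*Proof of Corollary 9.* Sufficiency in both parts is Lemma 13 with $B=A$ and $m=\infty$. If $\mathbf A$ is infinite, the drifts $H_j$ in the proof of Theorem 6(b) violate (2). If $\gamma$ is not finitely dominated, use Lemmas 15 and 16(a) with $c''=0$. The constant drifts $G_n\equiv\zeta(2^{-n})$ converge uniformly, yet $\varrho(G_n)\ge L>1\ge\varrho(G_\infty)$. ∎

## References

[1] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, Chichester, 1978.

[2] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna and M. Seidel, *Computing spectra — On the Solvability Complexity Index hierarchy and towers of algorithms*, arXiv:1508.03280.

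[3] L. D. Brown and R. Purves, *Measurable selections of extrema*, Ann. Statist. 1 (1973), 902–912.

[4] M. J. Colbrook, *On the computation of geometric features of spectra of linear operators on Hilbert spaces*, arXiv:1908.09598.

[5] E. M. Gold, *Language identification in the limit*, Inform. Control 10 (1967), 447–474.

[6] E. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw) 23 (1995), 199–218.

[7] A. C. Hansen, *On the Solvability Complexity Index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc. 24 (2011), 81–124.

[8] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York, 1996.

[9] N. Hilgert and O. Hernández-Lerma, *Limiting average cost control problems in a class of discrete-time stochastic systems*, Appl. Math. (Warsaw) 28 (2001), 111–123.

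[10] A. D. Kara, M. Raginsky and S. Yüksel, *Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control*, Automatica 139 (2022), 110179; numbering as in arXiv:2003.05769.

[11] A. D. Kara and S. Yüksel, *Robustness to incorrect system models in stochastic control*, SIAM J. Control Optim. 58 (2020), 1144–1182; numbering as in arXiv:1803.06046.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] N. Saldi, S. Yüksel and T. Linder, *Near optimality of quantized policies in stochastic control under weak continuity conditions*, J. Math. Anal. Appl. 435 (2016), 321–337.
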